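# A Short Proof of Directional Convergence Near Sparse Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Haupt (2025c) showed that gradient flow started near a sparse saddle point of a homogeneous neural network stays there long enough for the small weights to converge in direction. This paper gives a short proof of their theorem. The difficult step is to keep the large weights in place over a long time interval. The original argument does this with a reverse Łojasiewicz inequality and a two-phase analysis of the trajectory. We replace both by one path length bound, which is proved by expanding a square. The proof works for every Łojasiewicz exponent in $(0,1)$, and so removes a restriction in the original statement.

## 1 Introduction

Neural networks trained from small initialization often learn in stages, pausing near a succession of saddle points of the loss. For homogeneous networks, the first pause occurs at the origin. There the weights align with a KKT point of the *neural correlation function* while their norm is still small (Kumar and Haupt, 2024, 2025a). Under further conditions, the flow then approaches a saddle point at which many weights vanish (Kumar and Haupt, 2025b).

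The main theorem of Kumar and Haupt (2025c, Section 3.2) describes the next pause. Start at distance of order $\delta$ from such a saddle point, and let $L$ be the lowest degree at which the small weights enter the output. Then, over a time of order $1/\delta^{L-2}$, the large weights barely move, while the small weights either align or shrink further.

This time grows as $\delta\to0$ when $L>2$, so continuous dependence on the initialization does not control the large weights. The original proof, which is the only one we know, controls them in three steps:

1. It derives a reverse Łojasiewicz inequality by studying an auxiliary gradient flow.
2. It sets a threshold for the loss and shows that the trajectory cannot cross it upward.
3. It bounds the path length by different arguments above and below the threshold.

The bound below the threshold is useful only when the Łojasiewicz exponent is less than $L/(2(L-1))$. Relaxing this condition was left as an open problem.

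Bounding the length of a gradient trajectory by a gradient inequality is a classical idea (Łojasiewicz, 1984; Kurdyka, 1998), and Absil and Kurdyka (2006) used it to prove stability of local minima. It has been extended to flows with decaying forcing (Huang and Takáč, 2001; Chill and Jendoubi, 2003) and to heavy ball dynamics, uniformly in a small mass (Josz and Li, 2024). The forcing that arises here is small, but it need not decay.

### 1.1 Our Contributions

Lemma 2 shows that a force of size $\rho$, acting for a time $\tau$, adds at most $\rho\tau$ to the classical length bound. Its proof takes a few lines, and it replaces all three steps above. Theorem 3, which contains the theorem of Kumar and Haupt, then follows from one application of Gronwall's inequality. For this last step we keep their rescaling and their comparison with the flow of the correlation function (Kumar and Haupt, 2025a,c).

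No lemma from those papers is assumed. In particular, Appendix C proves the background result that the original proof imports from earlier work.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm. A function $g$ is $L$-homogeneous if $g(c\mathbf u)=c^Lg(\mathbf u)$ for all $c\ge0$. *Definable* means definable in an o-minimal structure on the real field; semialgebraic functions are an example. Constants in $O(\cdot)$ never depend on $\delta$ or on the time variable.

## 2 Background

Given inputs $\mathbf X$ and weights $\mathbf w$, let $\mathcal H(\mathbf X;\mathbf w)$ be the vector of outputs of a network. A neural correlation function (NCF) is the inner product of such an output vector with a fixed vector.

Let $\mathcal N$ be an $L$-homogeneous NCF with locally Lipschitz gradient, where $L\ge2$. A *KKT point* is a unit vector $\mathbf z_*$ such that $\nabla\mathcal N(\mathbf z_*)$ is a multiple of $\mathbf z_*$. It is *non-negative* if $\mathcal N(\mathbf z_*)\ge0$. For a unit vector $\mathbf z$, consider

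$$\dot{\mathbf u}=\nabla\mathcal N(\mathbf u),\qquad \mathbf u(0)=\mathbf z, \tag{1}$$

on its maximal interval of existence $[0,T^*)$. The *stable set* $\mathcal S(\mathbf z_*;\mathcal N)$ consists of those $\mathbf z$ for which $\mathbf u(t)/\|\mathbf u(t)\|\to\mathbf z_*$ as $t\to T^*$.

The following alternative is due to Kumar and Haupt (2024, 2025a). We prove it in Appendix C.1.

**Lemma 1.** *Suppose $\mathcal N$ is also definable. If $\mathbf z$ belongs to the stable set of a non-negative KKT point, then $\inf_{t<T^*}\|\mathbf u(t)\|>0$. Otherwise $\mathbf u(t)\to\mathbf 0$ as $t\to T^*$.*

Definability is a standing hypothesis in both of those papers. Kumar and Haupt (2025c) rely on it when they quote the alternative as their Lemma 1, although they do not repeat it. We state it explicitly because the last clause of their theorem can fail without it; see Appendix C.2.

## 3 Gradient Flow Dynamics Near Saddle Points

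Let $\mathcal H$ be continuously differentiable in its weights $\mathbf w=(\mathbf w_n,\mathbf w_z)$, and let $(\overline{\mathbf w}_n,\mathbf 0)$ be a saddle point of

$$\mathcal L(\mathbf w_n,\mathbf w_z)=\tfrac12\|\mathcal H(\mathbf X;\mathbf w_n,\mathbf w_z)-\mathbf y\|^2 .$$

For unit vectors $\mathbf n$ and $\mathbf z$, we study any solution of

$$\dot{\mathbf w}=-\nabla\mathcal L(\mathbf w),\qquad \mathbf w_n(0)=\overline{\mathbf w}_n+\delta\mathbf n,\qquad \mathbf w_z(0)=\delta\mathbf z. \tag{2}$$

Solutions extend to all $t\ge0$, since $\|\mathbf w(t)-\mathbf w(0)\|^2\le t\int_0^t\|\dot{\mathbf w}\|^2\le t\,\mathcal L(\mathbf w(0))$. From now on we omit $\mathbf X$ and write $\widetilde{\mathcal L}(\mathbf w_n)=\mathcal L(\mathbf w_n,\mathbf 0)$.

### 3.1 An Informal Analysis

While $\mathbf w_z$ has size $\delta$, it changes the output by $O(\delta^L)$. Thus $\mathbf w_n$ follows the gradient flow of $\widetilde{\mathcal L}$, disturbed by a force of size $O(\delta^L)$. Acting alone for a time $1/\delta^{L-2}$, this force would move $\mathbf w_n$ by $O(\delta^2)$. The undisturbed flow also moves $\mathbf w_n$ very little, by Łojasiewicz's length bound.

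If these two bounds can be added, then $\mathbf w_n$ is effectively frozen, and $\mathbf w_z/\delta$ follows a slowed copy of (1). Lemma 2 shows that they can.

### 3.2 Main Results

The first assumption is that of Kumar and Haupt (2025c). As in their proof, which applies it along the trajectory, its constants are uniform for $\mathbf w_n$ near $\overline{\mathbf w}_n$.

**Assumption 1.** *There are $K>L\ge2$ and a function $\mathcal H_1(\mathbf w_n,\mathbf w_z)$, which is $L$-homogeneous in $\mathbf w_z$ and has locally Lipschitz gradient, such that for $\|\mathbf w_z\|=O(\delta)$ and small $\delta$:*

1. $\mathcal H(\mathbf w_n,\mathbf w_z)=\mathcal H(\mathbf w_n,\mathbf 0)+\mathcal H_1(\mathbf w_n,\mathbf w_z)+O(\delta^K)$,
2. $\nabla_{\mathbf w_z}\mathcal H(\mathbf w_n,\mathbf w_z)=\nabla_{\mathbf w_z}\mathcal H_1(\mathbf w_n,\mathbf w_z)+O(\delta^{K-1})$,
3. $\nabla_{\mathbf w_n}\mathcal H(\mathbf w_n,\mathbf w_z)=\nabla_{\mathbf w_n}\mathcal H(\mathbf w_n,\mathbf 0)+\nabla_{\mathbf w_n}\mathcal H_1(\mathbf w_n,\mathbf w_z)+O(\delta^K)$.

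Here $\nabla\mathcal H$ is the matrix whose columns are the gradients of the individual outputs. The second assumption is weaker than theirs, which requires $\alpha<L/(2(L-1))$.

**Assumption 2.** *The point $\overline{\mathbf w}_n$ is a local minimum of $\widetilde{\mathcal L}$, and there are $\mu,\gamma>0$ and $\alpha\in(0,1)$ such that*

$$\|\nabla\widetilde{\mathcal L}(\mathbf w_n)\|\ge\mu\big(\widetilde{\mathcal L}(\mathbf w_n)-\widetilde{\mathcal L}(\overline{\mathbf w}_n)\big)^\alpha\quad\text{whenever }\|\mathbf w_n-\overline{\mathbf w}_n\|\le\gamma.$$

The next lemma is the key step.

**Lemma 2.** *Let $f$ be a $C^1$ function on an open set, let $\psi:[0,\infty)\to[0,\infty)$ be continuous, and let $\rho\ge0$. Suppose that along a $C^1$ curve $\mathbf q(t)$, $0\le t\le\tau$,*

$$f(\mathbf q)\ge0,\qquad\|\nabla f(\mathbf q)\|\ge\psi(f(\mathbf q)),\qquad\|\dot{\mathbf q}+\nabla f(\mathbf q)\|\le\rho.$$

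*Then*

$$\int_0^\tau\|\dot{\mathbf q}\|\,dt\le\int_0^{f(\mathbf q(0))}\frac{da}{\psi(a)}+\rho\tau.$$

**Proof.** It suffices to treat $\rho>0$, since we can then let $\rho\downarrow0$. Put $E(t)=f(\mathbf q(t))$ and $h=\sqrt{\psi^2+\rho^2}$. Since $\dot E=\nabla f(\mathbf q)^\top\dot{\mathbf q}$, expanding the square gives

$$2\rho^2\ \ge\ \rho^2+\|\dot{\mathbf q}+\nabla f(\mathbf q)\|^2\ \ge\ \|\dot{\mathbf q}\|^2+h(E)^2+2\dot E\ \ge\ 2h(E)\|\dot{\mathbf q}\|+2\dot E .$$

Dividing by $2h(E)\ge2\rho$, we obtain $\|\dot{\mathbf q}\|\le\rho-\dot E/h(E)$. The length is therefore at most $\rho\tau+\int_{E(\tau)}^{E(0)}da/h(a)$. The claim follows because $E(\tau)\ge0$ and $h\ge\psi$. ∎

The energy $E$ need not decrease. Dividing by $h$ in place of $\psi$ treats large and small gradients together, so no threshold is needed.

To state the theorem, define the residual and the corresponding NCF by

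$$\overline{\mathbf y}=\mathbf y-\mathcal H(\overline{\mathbf w}_n,\mathbf 0),\qquad\mathcal N(\mathbf u)=\overline{\mathbf y}^\top\mathcal H_1(\overline{\mathbf w}_n,\mathbf u).$$

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\mathbf u$ and $\mathbf w$ solve (1) and (2). Put $\beta_1=1-\alpha$ and $\beta_2=\min(1-\alpha,K-L)$.*

*(a) Fix $T\in(0,T^*)$. For all sufficiently small $\delta$ and all $t\in[0,T/\delta^{L-2}]$,*

$$\|\mathbf w_n(t)-\overline{\mathbf w}_n\|=O(\delta^{\beta_1}),\qquad\big\|\mathbf w_z(t)/\delta-\mathbf u(\delta^{L-2}t)\big\|=O(\delta^{\beta_2}).$$

*In particular, $\|\mathbf w_z(t)\|=O(\delta)$ on this interval.*

*(b) Let $\mathcal N$ be definable, as in Lemma 1. For every $\epsilon>0$ there is $T_\epsilon\in(0,T^*)$ such that the following holds for all sufficiently small $\delta$. If $\mathbf z\in\mathcal S(\mathbf z_*;\mathcal N)$ for a non-negative KKT point $\mathbf z_*$, then*

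$$\|\mathbf w_z(T_\epsilon/\delta^{L-2})\|\ge\eta_1\delta\quad\text{and}\quad\frac{\mathbf z_*^\top\mathbf w_z(T_\epsilon/\delta^{L-2})}{\|\mathbf w_z(T_\epsilon/\delta^{L-2})\|}\ge1-\epsilon,$$

*where $\eta_1>0$ depends on neither $\epsilon$ nor $\delta$. Otherwise, $\|\mathbf w_z(T_\epsilon/\delta^{L-2})\|\le\epsilon\delta$.*

Part (b), together with part (a) for $T=T_\epsilon$, gives every conclusion of the original theorem. The exponent $\beta_1$ is at least as large as the one produced by the original proof. Definability is used only through the conclusion of Lemma 1. The proof is in Appendix B.

### 3.3 Additional Discussion

**Why the restriction on $\alpha$ disappears.** Below its threshold, the original proof bounds the speed of $\mathbf w_n$ at each instant by $O(\delta^L+\delta^{L(1-\alpha)/\alpha})$. Multiplied by the time $1/\delta^{L-2}$, this is small only if $\alpha<L/(2(L-1))$. Lemma 2 bounds the integral of the speed directly, and its time-dependent term does not involve $\alpha$.

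**Feed-forward networks.** For a continuously differentiable activation of the form $\max(x,bx)^p$ with $p\in\mathbb N$, the function $\widetilde{\mathcal L}$ is $C^1$ and semialgebraic. Such a function satisfies Łojasiewicz's inequality near each critical point, for some exponent in $(0,1)$ (Bolte et al., 2007). For these networks, Assumption 2 therefore asks only that $\overline{\mathbf w}_n$ be a local minimum of $\widetilde{\mathcal L}$.

## 4 Conclusion

The reduction of gradient flow near a sparse saddle point to the flow of the NCF needs only two elementary estimates: a length bound for the large weights and Gronwall's inequality for the small ones. Like the original argument, ours needs differentiability and does not cover ReLU networks. It also does not describe the flow after it leaves the saddle point.

## Appendix A. Key Lemmata

We use two classical results. The first is Gronwall's inequality.

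**Lemma 4.** *If $g$ is continuous and $g(s)\le A+\Lambda\int_0^sg$ on $[0,S]$, with $A,\Lambda\ge0$, then $g(s)\le Ae^{\Lambda s}$ on $[0,S]$.*

The second is the gradient inequality of Kurdyka (1998, Theorem 1). It is needed only to reprove Lemma 1.

**Lemma 5.** *Let $f$ be a positive, definable $C^1$ function on a bounded open set. There are $a_0>0$ and a continuous non-decreasing $\psi:[0,\infty)\to[0,\infty)$ such that $\int_0^{a_0}da/\psi(a)<\infty$, and $\|\nabla f\|\ge\psi(f)$ wherever $f<a_0$.*

Kurdyka writes the inequality as $\Psi'(f)\|\nabla f\|\ge\kappa>0$, with $\Psi$ positive, strictly increasing, definable and $C^1$. Being definable, $\Psi'$ is monotone near $0$. If it is non-increasing there, take $\psi=\kappa/\Psi'$ near $0$. Otherwise $\Psi'$ is bounded near $0$, and a constant $\psi$ works.

## Appendix B. Proof of Theorem 3

Fix $T\in(0,T^*)$ and let $R=1+\max_{[0,T]}\|\mathbf u\|$. Put $f=\widetilde{\mathcal L}-\widetilde{\mathcal L}(\overline{\mathbf w}_n)$. Shrink $\gamma$ so that $f\ge0$ and Assumption 1 hold for $\|\mathbf w_n-\overline{\mathbf w}_n\|\le\gamma$. We write $\mathbf w_z=\delta\mathbf v$ and work in the compact region

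$$\|\mathbf w_n-\overline{\mathbf w}_n\|\le\gamma,\qquad\|\mathbf v\|\le R. \tag{3}$$

**The gradients.** We have $\mathcal H_1(\mathbf w_n,\delta\mathbf v)=\delta^L\mathcal H_1(\mathbf w_n,\mathbf v)$. Insert this identity and its derivatives into Assumption 1, and use that $\nabla\mathcal H_1$ is Lipschitz on (3). Uniformly on (3),

$$\begin{aligned}
\mathcal H(\mathbf w_n,\delta\mathbf v)&=\mathcal H(\mathbf w_n,\mathbf 0)+O(\delta^L),\\
\nabla_{\mathbf w_n}\mathcal H(\mathbf w_n,\delta\mathbf v)&=\nabla_{\mathbf w_n}\mathcal H(\mathbf w_n,\mathbf 0)+O(\delta^L),\\
\delta^{1-L}\nabla_{\mathbf w_z}\mathcal H(\mathbf w_n,\delta\mathbf v)&=\nabla_{\mathbf w_z}\mathcal H_1(\overline{\mathbf w}_n,\mathbf v)+O\big(\|\mathbf w_n-\overline{\mathbf w}_n\|+\delta^{K-L}\big).
\end{aligned}$$

Now $-\nabla\mathcal L=\nabla\mathcal H\,(\mathbf y-\mathcal H)$, and $\mathbf y-\mathcal H(\mathbf w_n,\mathbf 0)=\overline{\mathbf y}+O(\|\mathbf w_n-\overline{\mathbf w}_n\|)$. Hence

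$$\nabla_{\mathbf w_n}\mathcal L(\mathbf w_n,\delta\mathbf v)=\nabla f(\mathbf w_n)+O(\delta^L), \tag{4}$$

$$-\delta^{1-L}\nabla_{\mathbf w_z}\mathcal L(\mathbf w_n,\delta\mathbf v)=\nabla\mathcal N(\mathbf v)+O\big(\|\mathbf w_n-\overline{\mathbf w}_n\|+\delta^{K-L}+\delta^L\big). \tag{5}$$

**Part (a).** Let $\delta<\min(1,\gamma)$ and $\mathbf v(s)=\mathbf w_z(s/\delta^{L-2})/\delta$. Let $S$ be the largest number in $[0,T]$ such that $(\mathbf w_n(s/\delta^{L-2}),\mathbf v(s))$ satisfies (3) for all $s\le S$. The constants below do not depend on $S$.

By (4) and Assumption 2, Lemma 2 applies to the curve $\mathbf w_n$, with $\psi(a)=\mu a^\alpha$, $\rho=O(\delta^L)$ and $\tau=S/\delta^{L-2}$. Since $f(\mathbf w_n(0))=O(\delta)$, for all $t\le\tau$ we get

$$\|\mathbf w_n(t)-\overline{\mathbf w}_n\|\le\delta+\frac{f(\mathbf w_n(0))^{1-\alpha}}{\mu(1-\alpha)}+O(\delta^2)=O(\delta^{\beta_1}). \tag{6}$$

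The left side of (5) equals $d\mathbf v/ds$. By (6), therefore, $d\mathbf v/ds=\nabla\mathcal N(\mathbf v)+O(\delta^{\beta_2})$ on $[0,S]$. Also $\mathbf v(0)=\mathbf u(0)$. If $\Lambda$ is a Lipschitz constant of $\nabla\mathcal N$ on the ball of radius $R$, then $\|\mathbf v(s)-\mathbf u(s)\|\le O(\delta^{\beta_2})+\Lambda\int_0^s\|\mathbf v-\mathbf u\|$. Lemma 4 gives

$$\|\mathbf v(s)-\mathbf u(s)\|=O(\delta^{\beta_2})\quad\text{for all }s\le S. \tag{7}$$

For small $\delta$, (6) and (7) make both inequalities in (3) strict at $s=S$. By maximality, $S=T$, which proves (a).

**Part (b).** Suppose $\mathbf z\in\mathcal S(\mathbf z_*;\mathcal N)$ for a non-negative KKT point $\mathbf z_*$. Set $\eta_1=\frac12\inf_{t<T^*}\|\mathbf u(t)\|$, which is positive by Lemma 1. Choose $T_\epsilon\in(0,T^*)$ with

$$\mathbf z_*^\top\mathbf u(T_\epsilon)/\|\mathbf u(T_\epsilon)\|>1-\epsilon,$$

and note that $\|\mathbf u(T_\epsilon)\|>\eta_1$. If $\mathbf z$ is in no such stable set, use Lemma 1 to choose $T_\epsilon\in(0,T^*)$ with $\|\mathbf u(T_\epsilon)\|<\epsilon$.

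By (a), $\mathbf w_z(T_\epsilon/\delta^{L-2})/\delta$ tends to $\mathbf u(T_\epsilon)$ as $\delta\to0$. It therefore satisfies the same strict inequalities for all small $\delta$. ∎

## Appendix C. Additional Discussion and Results

### C.1 Proof of Lemma 1

The earlier proofs follow the method of Ji and Telgarsky (2020) for unbounded trajectories. We work on the sphere, using a standard change of time that also appears in Bantzis et al. (2025).

Let $F(\mathbf u)=\mathcal N(\mathbf u)/\|\mathbf u\|^L$ for $\mathbf u\ne\mathbf 0$. This function is constant on rays. So at a unit vector $\boldsymbol\theta$, its gradient

$$\nabla F(\boldsymbol\theta)=\nabla\mathcal N(\boldsymbol\theta)-LF(\boldsymbol\theta)\boldsymbol\theta$$

is tangent to the sphere, and it vanishes exactly at KKT points. The solution of $\boldsymbol\theta'=\nabla F(\boldsymbol\theta)$, $\boldsymbol\theta(0)=\mathbf z$, thus stays on the sphere for all $s\ge0$. Define

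$$r(s)=\exp\Big(L\int_0^sF(\boldsymbol\theta)\Big),\qquad t(s)=\int_0^sr^{2-L}.$$

Then $(r\boldsymbol\theta)'=r\nabla\mathcal N(\boldsymbol\theta)=t'\,\nabla\mathcal N(r\boldsymbol\theta)$, so uniqueness in (1) gives $\mathbf u(t(s))=r(s)\boldsymbol\theta(s)$.

The value $F(\boldsymbol\theta(s))$ is non-decreasing and has a finite limit $c$. If $c>0$, then $r\to\infty$. If $c\le0$, then $r\le1$ and $t(s)\ge s$. In either case $t(s)\to T^*$, so this representation covers the whole trajectory.

**Case $c<0$.** Here $r\to0$, so $\mathbf u\to\mathbf 0$. Any limit of $\boldsymbol\theta$ has NCF value $c<0$, so $\mathbf z$ is not in the stable set of a non-negative KKT point.

**Case $c\ge0$.** Put $f=c-F$ and $E(s)=f(\boldsymbol\theta(s))$, so that $E\downarrow0$ and $E'=-\|\boldsymbol\theta'\|^2$. We claim that $\|\boldsymbol\theta'\|$ and $E$ are integrable on $[0,\infty)$.

If $E$ reaches zero, both vanish from then on. Otherwise, apply Lemma 5 to $f$ on the set $\{\frac12<\|\mathbf u\|<2,\ f(\mathbf u)>0\}$. It gives $\|\boldsymbol\theta'\|=\|\nabla f(\boldsymbol\theta)\|\ge\psi(E)$ for all $s$ beyond some $s_0$. Lemma 2 with $\rho=0$ yields

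$$\int_{s_0}^\infty\|\boldsymbol\theta'\|\,ds\le M:=\int_0^{E(s_0)}\frac{da}{\psi(a)}<\infty.$$

Since $\psi$ is non-decreasing, $E/\psi(E)\le M$ for $s\ge s_0$. Hence $E\le M\|\boldsymbol\theta'\|$ there, and the claim follows.

Consequently $\boldsymbol\theta$ converges to some $\mathbf z_*$. Its derivative is integrable and tends to $\nabla F(\mathbf z_*)$, so $\nabla F(\mathbf z_*)=\mathbf 0$. Thus $\mathbf z_*$ is a KKT point of value $c\ge0$, and $\mathbf z\in\mathcal S(\mathbf z_*;\mathcal N)$. Finally, $F(\boldsymbol\theta)\ge-E$ gives $r\ge\exp\big(-L\int_0^\infty E\big)>0$. ∎

### C.2 What Happens Without Definability?

This example is not used in the proofs. It shows that the hypothesis made explicit in Theorem 3(b) cannot simply be omitted.

There is a smooth function on the plane with a bounded gradient trajectory that does not converge (Palis and de Melo, 1982, Chapter 1). Cut it off outside a large disc and transfer it to the unit sphere of $\mathbb R^3$ by stereographic projection. This map is conformal, so it preserves gradient orbits. After changing the sign if necessary and adding a constant, we have a smooth $F>0$ on the sphere whose ascending trajectory from some $\mathbf z$ has no limit.

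Let $\mathcal N(\mathbf u)=\|\mathbf u\|^2F(\mathbf u/\|\mathbf u\|)$ and $\mathcal N(\mathbf 0)=0$. This function has Lipschitz gradient. By the representation in Appendix C.1, $\mathbf z$ lies in no stable set. Take two samples, a scalar weight $w_n$, and

$$\mathcal H(w_n,\mathbf w_z)=\big(w_n^2,\ \mathcal N(\mathbf w_z)\big),\qquad\mathbf y=(1,1),\qquad\overline w_n=1.$$

Assumptions 1 and 2 hold with $L=2$ and $\alpha=\frac12$, and the NCF at the saddle point is $\mathcal N$. However,

$$\frac{d}{dt}\|\mathbf w_z\|^2=4\,\mathcal N(\mathbf w_z)\big(1-\mathcal N(\mathbf w_z)\big)>0$$

whenever $\mathbf w_z$ is small and non-zero. For small $\delta$ it follows that $\|\mathbf w_z(t)\|\ge\delta$ for all $t$, so the last clause of the theorem fails.

## References

P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters*, 55:573–577, 2006.

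I. Bantzis, J. B. Simon, and A. Jacot. Saddle-to-saddle dynamics in deep ReLU networks: Low-rank bias in the first saddle escape. arXiv preprint, 2025.

J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM Journal on Optimization*, 17(4):1205–1223, 2007.

R. Chill and M. A. Jendoubi. Convergence to steady states in asymptotically autonomous semilinear evolution equations. *Nonlinear Analysis*, 53:1017–1039, 2003.

S.-Z. Huang and P. Takáč. Convergence in gradient-like systems which are asymptotically autonomous and analytic. *Nonlinear Analysis*, 46:675–698, 2001.

Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. In *Advances in Neural Information Processing Systems*, 2020.

C. Josz and X. Li. Singular perturbation in heavy ball dynamics. arXiv:2407.15044, 2024.

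A. Kumar and J. Haupt. Directional convergence near small initializations and saddles in two-homogeneous neural networks. *Transactions on Machine Learning Research*, 2024. arXiv:2402.09226.

A. Kumar and J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. *Transactions on Machine Learning Research*, 2025a. arXiv:2403.08121.

A. Kumar and J. Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. arXiv preprint, 2025b.

A. Kumar and J. Haupt. Learning neural networks by neuron pursuit. arXiv:2509.12154, 2025c.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48(3):769–783, 1998.

S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. In *Seminari di Geometria 1982–1983*, pages 115–117. Università di Bologna, 1984.

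J. Palis and W. de Melo. *Geometric Theory of Dynamical Systems: An Introduction*. Springer, 1982.
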